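# WORST-CASE TURNPIKE THRESHOLDS FOR INTEGER PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapiro's turnpike theorem says that once certain basic variables of the linear programming solution exceed a threshold, each of the corresponding activities is an optimal first decision in the integer problem. The other $k$ basic variables, called transient, may be small. We ask how large the threshold can be for a given basis when the tableau entries are at most $\rho$ in absolute value. For a fixed basis and fixed transient components, the worst case is $(\kappa_k\Phi+o(1))\rho^{k+1}$ as $\rho\to\infty$. Here $\kappa_k$ is a determinant constant depending only on $k$. The factor $\Phi$ is an explicit invariant of Gomory's group and the transient components, and it can be logarithmic in the order of the group. For nontrivial groups and all integers $\rho\ge2$, the same expression is correct within factors depending only on $k$. For non-negative tableaus the growth is linear in $\rho$, and with enough transient components its slope is the small Davenport constant of the group. The results are applied to the accuracy of shadow prices.

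## INTRODUCTION

This paper measures how long the transient phase of an integer programming (IP) problem can last. We consider

$$\text{minimize } cw\quad\text{subject to } Aw=b,\quad w \text{ non-negative integer},\tag{1}$$

where $A$ is an $m\times(m+n)$ matrix with columns $a_j$ and all data are integers. Let $F(b)$ be the optimal value, with $F(b)=+\infty$ if (1) is infeasible. For $b\neq0$ we have $F(b)=\min_j\{c_j+F(b-a_j)\}$, and an activity attaining the minimum is an optimal immediate decision.

Write $A=(R,B)$, where $B$ is an optimal linear programming basis. Put $\pi=c_BB^{-1}$, $\bar c=c_R-\pi R\ge0$, $\bar R=B^{-1}R$ and $\bar b=B^{-1}b$. Let $K_B$ be the set of integer vectors $b$ with $\bar b\ge0$. Gomory's group [6] will be represented as $G=B^{-1}\mathbb Z^m/\mathbb Z^m$. Its order is $D=|\det B|$.

Fix a set $I$ of rows, called steady. The other $k=m-|I|$ rows are transient, and we number them $1,\dots,k$. The starting point is Theorem 2 of [13].

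**LEMMA 1** (Shapiro): There is a non-negative integer $t$ such that, for all $b\in K_B$ with $\bar b_i\ge t$ for every $i\in I$,

$$F(b)=c_{n+i}+F(b-a_{n+i}),\qquad i\in I.\tag{2}$$

For nonempty $I$, call the least such $t$ the *threshold*. Given $B$, $I$ and a positive integer $\rho$, let $T(\rho)$ be the supremum of the thresholds over all $n$, $R$ and $c$ with $\bar c\ge0$ and $|\bar r_{ij}|\le\rho$. Define $T^+(\rho)$ in the same way with $0\le\bar r_{ij}\le\rho$. Our question is how these quantities depend on the basis.

For $k=0$, Gomory's theorem gives $T(\rho)\le(D-1)\rho+1$. For $k\ge1$, the proof in [13] gives no estimate. Explicit thresholds follow from the proximity theorems of Cook, Gerards, Schrijver and Tardos [2] and of Eisenbrand and Weismantel [4]. More recently, Aliev, Averkov, Jones and Oertel [1] obtained an asymptotically tight proximity bound in terms of $\det AA^{\top}$, and Kuhlmann and Xu [10] obtained sharp bounds for programs with few rows. All of these estimates are expressed through entries or determinants of $A$. The method of [4], adapted to the transient rows, gives $T(\rho)\le D\rho(2k\rho+1)^k$. We find the quantity that should replace $D$, and the exact leading constant, for every basis and every $k$.

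Let $\alpha_j\in G$ be the class of column $j$ of $\bar R$, and let $r_j\in\mathbb R^k$ consist of its transient entries. Write $\alpha(x)=\sum x_j\alpha_j$ and $r(x)=\sum x_jr_j$. Each $Dr_j$ is integer, and $\alpha(x)=0$ implies that $r(x)$ is integer. If $\beta$ is the class of $\bar b$, dropping the sign conditions on the steady basic variables leaves the relaxation used in [13] and [14]:

$$\text{minimize }\bar cx\quad\text{subject to }\alpha(x)=\beta,\quad r(x)\le(\bar b_1,\dots,\bar b_k)^\top,\quad x\text{ non-negative integer}.\tag{3}$$

We consider (3) only for $b\in K_B$. For a vector or matrix, $|\cdot|$ is the sum of the absolute values of the entries and $\|\cdot\|$ is their maximum. We regard a solution $x$ as a collection of $|x|$ *units*, and call $|x|$ its *length*.

Write a finite abelian group $G$ as a direct sum of cyclic groups of orders $d_1,d_2,\dots$, where $d_{l+1}$ divides $d_l$ and the list is continued by ones. Put

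$$d^*(G)=\sum_l(d_l-1).$$

We use two standard facts. Passing to a subgroup or a quotient increases no $d_l$. Also,

$$d_l(G/H)\ge d_{h+l}(G)\quad\text{if $H$ is generated by $h$ elements.}\tag{4}$$

The small Davenport constant $d(G)$ is the greatest length of a sequence in $G$ with no nonempty zero-sum subsequence. It equals $d^*(G)$ for $p$-groups and for groups of rank at most two [11], but it is larger for some other groups [5]. Paat, Weismantel and Weltge [12] have used the Davenport constant to bound distances between solutions of mixed-integer programs.

## TURNPIKE THEOREMS

We begin with the cases in which the threshold grows linearly.

**TURNPIKE THEOREM 1:** Let $I$ be nonempty.

(i) If $k=0$, then $(\rho-1)d^*(G)\le T(\rho)\le\rho\, d^*(G)+1$.

(ii) For every $k$,
$$(\rho-1)d^*(G)\le T^+(\rho)\le\rho\min\{(k+1)d^*(G),\,d(G)\}+1 .$$

(iii) If $k\ge d(G)$ and $\rho>d(G)$, then $T^+(\rho)\ge(\rho-1)d(G)$.

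For equal reduced costs, (i) follows from the theorem of Klopsch and Lev [9] that $d^*(G)$ is the largest diameter of a connected Cayley digraph of $G$. Parts (ii) and (iii) show that, for non-negative tableaus, transient components can raise the slope of the threshold precisely when $d(G)>d^*(G)$.

With entries of both signs, each transient component contributes another power of $\rho$. For a subgroup $H$ of $G$, take the vectors of $B^{-1}\mathbb Z^m$ whose classes lie in $H$, and let $\Lambda_H\subset\mathbb R^k$ be the lattice of their transient parts. It contains $\mathbb Z^k$, with an index that we denote by $q(H)$. Define

$$\Phi=\max_{H\le G}\;q(H)\,d^*(G/H),$$

$$\kappa_k=\max\{\,|\operatorname{adj}V| : V\in[-1,1]^{k\times k},\ \det V=0\,\},\qquad \kappa_0=1,$$

where $\operatorname{adj}V$ is the adjugate. The next theorem is our principal result.

**TURNPIKE THEOREM 2:** Let $I$ be nonempty, $k\ge1$ and $D>1$.

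(i) For fixed $B$ and $I$, as $\rho\to\infty$,
$$T(\rho)=(\kappa_k\Phi+o(1))\,\rho^{k+1}.$$

(ii) For every positive integer $\rho$,
$$\Phi\,(\rho-1)^{k+1}\le T(\rho)\le(k+1)(2k+1)^{k+1}\,\Phi\,\rho^{k+1}.$$

In particular, the Davenport constant does not enter the leading term, however many components are transient.

We have $\kappa_1=1$ and $\kappa_2=4$. In general $h_k\le\kappa_k\le h_{k+1}$, where $h_k$ is the largest determinant of a $k\times k$ matrix with entries in $[-1,1]$. For the first inequality, replace one row of an extremal matrix by zeros. For the second, note that the adjugate of a singular $V$ has rank at most one. Hence $|\operatorname{adj}V|$ is, up to sign, the determinant of $V$ bordered by a suitable row and column of signs.

**COROLLARY 1:** We always have $\Phi\le D(1-1/d_1)$. If $d_{k+2}>1$, then

$$\Phi\le d_1\cdots d_k\sum_{l>k}(d_l-1).$$

For each $G$ and $k$, a diagonal basis attains the second bound if $d_{k+2}>1$, and the first otherwise.

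Proof: Put $f(E)=d^*(E)/|E|$ for a group $E$. Since $q(H)\le|H|$, we have $q(H)d^*(G/H)\le Df(G/H)$. For noncyclic $E$, increasing an invariant factor does not increase $f(E)$, and so $f(E)\le1/2$. For cyclic $E$ we have $f(E)=1-1/|E|$. This gives the first bound.

The group $\Lambda_H/\mathbb Z^k$ has $k$ generators, so $H$ can be replaced by a subgroup with $k$ generators and the same $q$. The second bound then follows from (4).

For equality, take $B=\operatorname{diag}(d_2,\dots,d_{k+1},d_1)$ for the first bound and $B=\operatorname{diag}(d_1,d_2,\dots)$ for the second. Let $H$ consist of the first $k$ summands. ∎

Thus $\Phi=D-1$ for a cyclic group. For $G=(\mathbb Z/2)^s$ with $s\ge k+2$, we have $\Phi\le2^k(s-k)$ although $D=2^s$.

The proofs of the theorems require five lemmas. The first converts thresholds into lengths.

**LEMMA 2:** Suppose $\|\bar R\|\le\rho$, and let $\ell$ be a non-negative integer.

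(i) If (3), whenever feasible, has an optimal solution of length at most $\ell$, then the threshold is at most $\rho\ell+1$.

(ii) Suppose all entries in the steady rows of $\bar R$ exceed $\rho-1$. If for some $b\in K_B$ problem (3) is feasible and all its feasible solutions have length at least $\ell$, then the threshold is at least $(\rho-1)\ell$.

Proof: (i) Let $\bar b_i\ge\rho\ell+1$ for $i\in I$. If (1) is infeasible, both sides of (2) are infinite. Otherwise, a short optimal solution of (3) leaves every steady basic variable at least one. It therefore solves (1) and uses each $a_{n+i}$, $i\in I$. This gives (2).

(ii) Adding or subtracting steady basic columns in $b$ does not change (3). Add enough of them to make (1) feasible. Then subtract one fixed $a_{n+i}$, $i\in I$, for as long as feasibility is preserved. Feasibility forces every steady component of $\bar b$ to be at least $(\rho-1)\ell$. So the process stops, and (2) fails at the last feasible vector. ∎

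Let $L(\rho)$ be the least $\ell$ for which the hypothesis of (i) holds in all problems with the given $B$, $I$ and $\rho$. This definition makes sense for empty $I$ as well.

In bounding lengths from above, we may assume that $\bar c$ is real and positive and that (3) has a unique optimal solution $x$. Indeed, increase the $\bar c_j$ slightly so that they become positive and rationally independent. The original objective values are multiples of $1/D$. For a given $b$ and a small enough increase, the new optimum is therefore also an old one.

Under this assumption there is no nonzero integer vector $u$ with $\alpha(u)=0$ that satisfies either

$$0\le u\le x,\qquad r(u)\ge0,\tag{5}$$

or

$$-x\le u\le x,\qquad r(u)=0.\tag{6}$$

In the first case $x-u$ would be feasible and cheaper. In the second, both $x+u$ and $x-u$ would be feasible.

The next lemma improves a long sequence by allowing its terms to be repeated as well as deleted. This is what lets $d^*$ take the place of the Davenport constant.

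**LEMMA 3:** Let $h$ be a positive integer, and let $(g_j)$ be a sequence of more than $h\,d^*(E)$ elements of a finite abelian group $E$.

(i) There is a nonempty set $X$ of indices with the following property. For all weights $w_j\ge0$ there are integers $y_j\ge0$, $j\in X$, such that $|y|<|X|$ and

$$\sum_Xy_jg_j=\sum_Xg_j,\qquad h\sum_Xw_jy_j\le\sum_Xw_j-\max_Xw_j .$$

(ii) Suppose $h$ systems of non-negative weights are given, the first of them positive. Then the terms can be given new non-negative integer multiplicities that preserve their sum, increase none of the $h$ total weights, and decrease the first.

Proof: We first check that if $E''$ is generated by a subgroup $E'$ of index $e$ and one further element, then

$$d^*(E'')\ge d^*(E')+e-1.\tag{7}$$

This is a case of the superadditivity of $d^*$ proved in [8]. Put $e_l=d_l(E'')/d_l(E')\ge1$, so that $\prod e_l=e$. By (4), $d_l(E')\ge d_{l+1}(E'')$, and iterating gives $d_l(E')\ge e_{l+1}e_{l+2}\cdots$. Hence

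$$d^*(E'')-d^*(E')\ge\sum_l(e_l-1)e_{l+1}e_{l+2}\cdots=e-1 .$$

(i) Take $X$ minimal subject to $|X|>h\,d^*(\langle g_j:j\in X\rangle)$. Number its members $1,\dots,s$ in order of increasing weight, and let $E_j=\langle g_1,\dots,g_j\rangle$. Then $h\,d^*(E_s)\le s-1$, while minimality gives $h\,d^*(E_j)\ge j$ for $j<s$.

Every element of $E_s$, and in particular $\sum_Xg_j$, can be written as $\sum y_jg_j$ with $0\le y_j<[E_j:E_{j-1}]$. By (7),

$$h\sum_{i>j}y_i\le h\,d^*(E_s)-h\,d^*(E_j)\le s-1-j,\qquad0\le j<s.$$

The case $j=0$ gives $|y|<s$. Multiplying by $w_{j+1}-w_j$, with $w_0=0$, and summing over $j$ gives the weight inequality.

(ii) Scale each system that does not vanish on $X$ so that its total on $X$ is one, and let $w$ be the sum of these systems. By (i), $\sum_Xw_jy_j<1$. Use the multiplicities $y_j$ on $X$ and one elsewhere. ∎

Proof of Theorem 1: Suppose $k=0$ or $\bar R\ge0$. If $|x|>(k+1)d^*(G)$, apply Lemma 3(ii) to the units of $x$, with the cost and the transient rows as weights. The result is a cheaper feasible solution, which is impossible. By (5), we also have $|x|\le d(G)$. Lemma 2(i) gives the upper bounds.

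For the lower bounds in (i) and (ii), let $g_l$ generate the nontrivial cyclic summands of $G$. Represent each by a tableau column with all entries in $(\rho-1,\rho]$, and let $\bar b$ be the sum of these columns with multiplicities $d_l-1$. Every feasible solution of (3) has $x_l\ge d_l-1$, so Lemma 2(ii) applies.

For (iii), take a zero-sum-free sequence of length $d(G)$, with distinct terms $g_1,\dots,g_s$ and multiplicities $\mu_j$. Then $s\le k$. Represent $g_j$ by a column whose entries lie in $(\rho-1,\rho]$ in row $j$ and in the steady rows, and in $[0,1)$ elsewhere. Let $\bar b=\bar R\mu$. Row $j$ of (3) gives

$$\bar r_{jj}x_j<\bar r_{jj}\mu_j+d(G),$$

so $x_j\le\mu_j$. Since $\alpha(\mu-x)=0$, we must have $x=\mu$. Apply Lemma 2(ii) again. ∎

In Lemmas 4–6 we assume $k\ge1$ and $D>1$, and we allow $I$ to be empty.

**LEMMA 4:** For every $\rho$ there is a feasible problem (3) with $\|\bar R\|\le\rho$ and all steady entries above $\rho-1$, in which every feasible solution has length at least $\Phi(\rho-1)^k$. As $\rho\to\infty$, there are such problems in which every feasible solution has length at least $(\kappa_k\Phi-o(1))\rho^k$.

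Proof: Let $H$ attain $\Phi$, and write $q=q(H)$ and $d=d^*(G/H)$. Suppose we have a nonsingular $k\times k$ matrix $V$ with columns in $\Lambda_H$ such that

$$\|V\|\le\rho,\qquad N=-V^{-1}\ge0 .$$

Extend its columns to tableau columns with classes in $H$ and steady entries in $(\rho-1,\rho]$. Denote their variables by $x'$.

Add one column for a generator of each nontrivial cyclic summand of $G/H$, with all entries in $(\rho-1,\rho]$. Let $v$ be the sum of these added columns with multiplicities $d_l(G/H)-1$, and put $\bar b=v-\lfloor v\rfloor$.

Problem (3) is feasible: use those multiplicities, and take for $x'$ a large multiple of $N\mathbf 1$ with entries divisible by $D$. Conversely, the group equation modulo $H$ forces at least those multiplicities. So every feasible solution has $Vx'\le-(\rho-1)d\,\mathbf 1$. Multiplying by $N\ge0$ and summing the entries gives

$$|x'|\ge(\rho-1)\,d\,|N|.\tag{8}$$

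It remains to choose $V$. The lattice $\Lambda_H$ has a lower triangular basis with diagonal entries $-1/q_i$, where the $q_i$ are positive integers with product $q$. By adding integer vectors, place all entries below the diagonal in $(\rho-1,\rho]$. Forward substitution shows that $N\ge0$ and $N_{k1}\ge q(\rho-1)^{k-1}$. This proves the first assertion.

For the second, fix $\varepsilon>0$. Choose a rational matrix $V_0$ of rank $k-1$ such that $\|V_0\|<1$, $|\operatorname{adj}V_0|>\kappa_k-\varepsilon$, and all cofactors are nonzero and of one sign. For $k=1$, take $V_0=0$. For $k>1$, write an extremal matrix as a product of a $k\times(k-1)$ and a $(k-1)\times k$ matrix. Shrink the factors slightly and perturb them to rational matrices with nonzero maximal minors. The adjugate has rank one, so changing signs of rows and columns makes all its signs equal.

Let $M$ be a basis matrix of $\Lambda_H$. For a suitable positive integer $h$, the Smith normal form gives $hM^{-1}V_0=PSP'$. Here $P$ and $P'$ are unimodular, and $S$ is an integer diagonal matrix with last entry zero. Let $Z$ be the permutation matrix of a $k$-cycle, with the sign of one entry left free, and put

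$$V=MP\big(\lfloor\rho/h\rfloor S+Z\big)P'=\rho V_0+O(1).$$

Only the identity permutation and the cycle can contribute to the determinant of the middle factor. Since $\det S=0$, that determinant equals $\det Z$. Thus $\det V=\pm1/q$, with whichever sign we choose. For large $\rho$ and the right sign,

$$\|V\|\le\rho,\qquad N\ge0,\qquad |N|\ge q(\kappa_k-2\varepsilon)\rho^{k-1}.$$

Now use (8). ∎

The next proof combines Lemma 3 with the rearrangement argument of [4]. It uses the Steinitz lemma in the following form [7]: vectors in $\mathbb R^k$ of norm at most $\rho$ and sum zero can be ordered so that all partial sums have norm at most $k\rho$.

**LEMMA 5:** $L(\rho)+1\le(k+1)(2k+1)\,\Phi\,(2k\rho+1)^k$.

Proof: Let $G_0$ be the subgroup of classes with integer transient part, and let $Q=q(G)=D/|G_0|$.

List the vector $r_j$ once for each unit of $x$. For each $i$, append $\lfloor|r(x)_i|\rfloor$ copies of $\pm e_i$, with sign opposite to $r(x)_i$. One closing vector of norm less than one makes the sum zero. Order the list by the Steinitz lemma, and rotate it so that the closing vector comes last. Before that vector there are at least $|x|+1$ partial sums, counting the empty one. They lie in $\Lambda_G$ and in a cube of side $2k\rho$, so they take at most $Q(2k\rho+1)^k$ values.

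Consider the stretches between successive occurrences of one value. Each contains a nonempty collection $u$ of units, with $r(u)$ integer and hence $\alpha(u)\in G_0$. Each $r(u)_i$ is zero or has the sign of $r(x)_i$. Moreover, the sum of $|r(u)_i|$ over these stretches is at most $|r(x)_i|$.

Suppose there are more than $(k+1)d^*(G_0)$ stretches. Apply Lemma 3(ii) to them, with weights $\bar cu,|r(u)_1|,\dots,|r(u)_k|$. We obtain a cheaper non-negative integer vector $x'$ with $\alpha(x')=\beta$, in which each $r(x')_i$ lies between $0$ and $r(x)_i$. Since $\bar b\ge0$, it is feasible, a contradiction. Therefore

$$|x|+1\le(k+1)\,Q\,\big(1+d^*(G_0)\big)(2k\rho+1)^k.\tag{9}$$

We compare this with $\Phi$ by making two choices of $H$.

First let $H$ be generated by $k$ elements with $H+G_0=G$. Then $q(H)=Q$ and $G/H\cong G_0/(H\cap G_0)$. Since $H\cap G_0$ also has $k$ generators, (4) gives

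$$\Phi\ge Q\sum_{l>k}\big(d_l(G_0)-1\big).$$

Next take a nontrivial character of $G$ whose restriction to $G_0$ has order $d_1(G_0)$. Let $H$ be its kernel, of index $e\ge2$. Then $q(H)=|H|/|H\cap G_0|=Qd_1(G_0)/e$ and $d^*(G/H)=e-1$. Hence $\Phi\ge Qd_1(G_0)/2$.

Together these give $Q(1+d^*(G_0))\le(2k+1)\Phi$, and the lemma follows from (9). ∎

To obtain the exact constant, we show that every very long optimal solution resembles those of Lemma 4. Almost all its units belong to $k$ activities whose transient parts are nearly dependent. We use sign-compatible circuit decompositions as in [2], and a counting bound on the support as in [3].

**LEMMA 6:** For fixed $B$ and $I$, $L(\rho)\le(\kappa_k\Phi+o(1))\rho^k$ as $\rho\to\infty$.

Proof: Throughout, $\rho$ is large. Write $X=\tilde O(Y)$ if $\|X\|\le(\log\rho)^CY$, where $C$ depends only on $B$ and $I$. Write $X\gtrsim Y$ if $Y=\tilde O(X)$. We may assume $|x|\ge\rho^k/\log\rho$.

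*Step 1: a large circuit.* Let $x$ have $s$ positive entries. By (6), distinct subsets of its support have distinct sums $(\alpha,r)$. Thus $2^s\le D(2s\rho+1)^k$, and $s=O(\log\rho)$.

Form the matrix whose columns are these $r_j$ and the unit vectors $e_1,\dots,e_k$. Its kernel has dimension $s$ and contains $(x,-r(x))$. This vector is therefore a sum of at most $s$ kernel vectors of minimal support, each agreeing with it in sign.

By Cramer's rule, a summand on $h+1$ columns has the form $\eta g$, where $\eta>0$ and the nonzero entries of $g$ are $\pm D^{k+1}$ times $h\times h$ minors. These entries are multiples of $D$. We must have $\eta<1$. Otherwise, subtracting the activity part of $g$ from $x$ would lower the cost, preserve the group equation, and move each $r(x)_i$ toward zero without crossing it.

If $h<k$, or if a unit vector is among the columns, the activity part of $g$ is $O(\rho^{k-1})$. Let $\xi$ be the sum of the remaining summands. Then

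$$0\le\xi\le x,\qquad r(\xi)=0,\qquad|x|=|\xi|+\tilde O(\rho^{k-1}).\tag{10}$$

One of these summands, say $\zeta=\eta g\le\xi$, has $|\zeta|\gtrsim\rho^k$. It is supported on $k+1$ activities. Since $|g|=O(\rho^k)$ and $\eta<1$, it follows that $\eta\gtrsim1$ and that some $k\times k$ minor of these columns has absolute value $\gtrsim\rho^k$.

Inverting the corresponding submatrix gives a linear map $z\mapsto u^z$, with values supported on these activities, such that

$$r(u^z)=z,\qquad u^z=\tilde O(\|z\|/\rho).$$

*Step 2: a nearly singular submatrix.* Take $z=(k+1)\rho\mathbf 1$ and

$$u=D\lfloor\zeta/(2D)+u^z\rfloor .$$

Then $\alpha(u)=0$, $r(u)>0$ and $u=\zeta/2+\tilde O(1)$. By (5) we cannot have $0\le u\le\zeta$. So some activity $p$ in the support of $\zeta$ has $\zeta_p=\tilde O(1)$.

Let $J$ be the set of the other $k$ activities, let $V=(r_j)_{j\in J}$, and put

$$N=-V^{-1},\qquad\nu=D^{k+1}|\det V|=\zeta_p/\eta .$$

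Then $\nu$ is a positive integer, $\nu=\tilde O(1)$, and $\zeta_p\gtrsim1$. The entries of $\nu N$ are multiples of $D$.

Define the linear form $\psi(z)=u^z_p/\zeta_p$. From $r(\zeta)=0$ we get $Nr_p=\zeta_J/\zeta_p$, and therefore

$$Nz=\psi(z)\zeta_J-u^z_J,\qquad\psi(z)=\tilde O(\|z\|/\rho).\tag{11}$$

Each row of $\nu N$ contains a nonzero integer. By (11), this forces $\zeta_j\gtrsim\rho$ for all $j\in J$. We can thus rewrite (11) as

$$(Nz)_j=\big(\psi(z)+\tilde O(\|z\|/\rho^2)\big)\,\zeta_j,\qquad j\in J.\tag{12}$$

We claim that $\psi(e_i)>0$ for every $i$. If not, (11) shows that the integer vector $u=-\nu Ne_i$ on $J$ has all entries greater than $-1$, so $u\ge0$. Also $u\le\zeta_J$ by (12), while $\alpha(u)=0$ and $r(u)=\nu e_i$. This contradicts (5).

By (12), $\psi(r_p)=1/\zeta_p+\tilde O(1/\rho)\gtrsim1$. Renumbering the transient rows, we may therefore assume $\psi(e_1)\gtrsim1/\rho$.

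Let $H$ be generated by the $\alpha_j$, $j\in J$. Suppose $u$ is an integer vector supported outside $J$, with $\alpha(u)\in H$. For $z\in\mathbb Z^k$, let $u[z]$ equal $u$ outside $J$ and $N(r(u)-z)$ on $J$. Then $r(u[z])=z$.

Call $z$ *admissible* for $u$ if $u[z]$ is integer and $\alpha(u[z])=0$. An admissible $z$ exists, because $u$ can be completed on $J$ to an integer vector of class zero. Adding any vector of $\nu\mathbb Z^k$ preserves admissibility.

*Step 3: the other activities.* Put $\delta=\rho^{-1/2}$. Call a unit of $x$ outside $J$ *high* if $\psi(r_j)\ge\delta$, *low* if $\psi(r_j)\le-\delta$, and *neutral* otherwise.

(a) *No nonempty collection $u$ of high units has $\alpha(u)\in H$.* Suppose one does. Taking it minimal, we have $|u|\le D$. Start with an admissible $z\in[0,\nu)^k$, for which $\psi(r(u)-z)\ge\delta/2$. Add multiples of $\nu e_1$ to $z$ until $\psi(r(u)-z)$ lies in $[\delta/2,\delta]$. This is possible because each step lowers it by a positive amount $\tilde O(1/\rho)$.

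Since $\psi(r(u))=\tilde O(1)$ and $\psi(e_1)\gtrsim1/\rho$, the final $z$ is $\tilde O(\rho)$. By (12), $0\le u[z]\le x$. As $z\ge0$, this contradicts (5). In particular, there are fewer than $D$ high units.

(b) *There are fewer than $D\nu^k$ neutral units.* Otherwise, comparing partial sums yields a nonempty collection $u$ of at most $D\nu^k$ of them with $\alpha(u)=0$ and $r(u)\in\nu\mathbb Z^k$. Then $z=0$ is admissible. Since $\psi(r(u))=\tilde O(\delta)$, (12) gives $-x\le u[0]\le x$. This contradicts (6).

Let $\xi'$ be the part of $\xi$ outside $J$. By (10),

$$0\le\xi_J=Nr(\xi')=\sum_{j\notin J}\xi_j\,Nr_j .$$

The high and neutral terms contribute at most $\tilde O(1)\zeta_J$ in total. Each low activity has $Nr_j\le-(\delta/2)\zeta_J$. Hence $|\xi'|=\tilde O(1/\delta)$.

Put $\theta=\psi(r(\xi'))$. By (10) and (12), and because $|\zeta_J|=O(\rho^k)$,

$$x_j\ge\xi_j=(\theta+\tilde O(\delta))\zeta_j\quad(j\in J),\qquad|x|=\theta|\zeta_J|+o(\rho^k).\tag{13}$$

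*Step 4: the group bound.* Let $d=d^*(G/H)$ and $\mu=\rho\,\psi(\mathbf 1)$. Since all $\psi(e_i)$ are positive, $\psi(r_j)\le\mu$ for every $j$. We claim that

$$\theta\le d\mu+\tilde O(\delta).\tag{14}$$

If there are at most $d$ high units, this follows from (b) and $\xi\le x$.

Otherwise take $d+1$ high units and give them the weights $w_j=\bar c_j+\bar c_JNr_j$. By (12), $w_j\ge(\delta/2)\,\bar c_J\zeta_J$. Apply Lemma 3(i) in $G/H$ with $h=1$. Let $u$ be the change that removes the units in $X$ and inserts $y_j$ copies of each. Then

$$\alpha(u)\in H,\qquad|u|\le2d+1,\qquad wu\le-(\delta/2)\,\bar c_J\zeta_J .$$

By (a), $y\ne0$. So at most $d$ units are lost, and $\psi(r(u))\ge-d\mu$.

Choose an admissible $z\in(-\nu,0]^k$. The vector $x+u[z]$ satisfies the group equation and the inequalities of (3), and it is non-negative outside $J$. Its cost differs from that of $x$ by

$$wu-\bar c_JNz\le\big(-\delta/2+\tilde O(1/\rho)\big)\,\bar c_J\zeta_J<0 .$$

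Since $x$ is optimal, some entry $j\in J$ of $x+u[z]$ must be negative. By (12) and (13), that entry is at least $(\theta-d\mu-\tilde O(\delta))\zeta_j$. This proves (14).

*Step 5: the determinant bound.* Summing (12) over $J$ with $z=\rho\mathbf 1$ gives

$$\mu|\zeta_J|\le\rho|N|+o(\rho^k).$$

The columns of $V$ lie in $\Lambda_H$, so $|\det V|\ge1/q(H)$. The matrix $V/\rho$ has entries in $[-1,1]$ and determinant $\tilde O(\rho^{-k})$. By compactness, $|\operatorname{adj}(V/\rho)|\le\kappa_k+o(1)$. Hence

$$\rho|N|\le q(H)(\kappa_k+o(1))\rho^k .$$

Combining these estimates with (13) and (14), we obtain

$$|x|\le\big(\kappa_k\,q(H)\,d^*(G/H)+o(1)\big)\rho^k\le(\kappa_k\Phi+o(1))\rho^k.\qquad∎$$

Proof of Theorem 2: Both lower bounds follow from Lemmas 4 and 2(ii). By Lemma 2(i),

$$T(\rho)\le\rho L(\rho)+1\le\rho\,(L(\rho)+1).$$

Lemma 6 now gives the upper bound in (i), and Lemma 5 gives the upper bound in (ii). ∎

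We have not required an identity matrix among the activities, as [13] does. This does not affect Theorem 2(i). The examples can be given zero costs, and (2) still fails if unit vectors are appended at cost one. For large $\rho$ the new columns respect the bound on the tableau.

## ACCURACY OF THE SHADOW PRICES

Shapiro [13] observed qualitatively that the prices $\pi$ become more reliable as more components become steady. The lemmas above measure this effect.

**COROLLARY 2:** Fix a basis $B$ with $D>1$, a possibly empty set $I$, and a positive integer $\gamma$. Consider all problems with $\|\bar R\|\le\rho$ and $0\le\bar c_j\le\gamma$, and all feasible $b\in K_B$ with $\bar b_i\ge\rho L(\rho)$ for $i\in I$. As $\rho\to\infty$,

$$\sup\,\big(F(b)-\pi b\big)=(\kappa_k\Phi+o(1))\,\gamma\,\rho^k .$$

For $k=0$ the supremum is exactly $\gamma\,d^*(G)$.

Proof: For these $b$, a shortest optimal solution of (3) solves (1). Hence $0\le F(b)-\pi b\le\gamma L(\rho)$. Lemma 6 bounds $L(\rho)$ for $k\ge1$, and the proof of Theorem 1 gives $L(\rho)\le d^*(G)$ for $k=0$.

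For the reverse inequality, use the examples of Lemma 4, or those of Theorem 1(i) when $k=0$. Give the basic activities cost zero and the others cost $\gamma$, and add sufficiently many steady basic columns to $b$. ∎

If both $b$ and $b+e_i$ satisfy these conditions, the same quantity bounds the error in estimating $F(b+e_i)-F(b)$ by $\pi_i$. Each component that becomes steady removes one power of $\rho$ from the bound.

When $I$ is empty, $q(H)=|H|$. Taking $G/H$ cyclic of order $d_1$ and using Corollary 1 gives $\Phi=D(1-1/d_1)$. The worst integrality gap over the whole cone $K_B$ is therefore asymptotic to

$$\kappa_m\,D\,(1-1/d_1)\,\gamma\,\rho^m .$$

Two points remain unsettled. The error term in Theorem 2(i) depends on the basis, so only the bounds in part (ii) have been shown to hold uniformly when $D$ grows with $\rho$. Also, for non-negative tableaus and groups with $d(G)>d^*(G)$, we have not found the least number of transient components at which the slope exceeds $d^*(G)$.
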